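# The Exact Exponent for Reproducing Relative Risk and Odds Ratio Intervals under Pure and Concentrated Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shoham and Ligett found that confidence intervals for the relative risk and the odds ratio, computed from noisy counts, are close to their non-private counterparts. We determine how close a private interval can be. The benchmark is the classical Wald interval of a non-private study with $k$ fewer records per group. The error is the largest difference between the probabilities that the two intervals contain a given value. Suppose that both groups have size of order $n$, the event probabilities lie in $[\eta,1-\eta]$, the privacy parameter is fixed, and $k$ and $n/k$ tend to infinity. Under $\varepsilon$-differential privacy, the optimal worst-case error is
$$(k/n)^{(\rho_\varepsilon+o(1))k},\qquad \rho_\varepsilon=\frac{\eta(1-\eta)(e^{\varepsilon/2}-1)^2}{(1-\eta)e^{\varepsilon}+\eta}.$$
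The lower bound holds for every such mechanism, and post-processing ordinary Laplace-noised counts attains the exponent. The post-processing reproduces the entire noise-free table of the smaller study in total variation, so it applies to any classical procedure. Under zero-concentrated differential privacy, $\rho_\varepsilon$ is replaced by $\eta$, whatever the privacy parameter, and Gaussian-noised counts attain it. Since $\rho_\varepsilon<\eta$, Gaussian noise of any fixed variance outperforms every purely private mechanism in this limit.

## 1 Introduction

An analyst who receives a $2\times2$ table under differential privacy (DP) usually sees two event counts with Laplace or Gaussian noise added. Shoham and Ligett [1, 2] showed how to turn such a release into asymptotically valid confidence intervals (CIs) for the relative risk (RR) and the odds ratio (OR). For fixed privacy parameters and event probabilities, their intervals are wider than the classical ones by a factor $1+O(1/n)$. Losing a bounded number of participants would have the same effect on the width.

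How far can this comparison be pushed? Suppose that we give up $k$ records per group. Can a private interval have the same coverage, and the same power against every null value, as the classical interval of the smaller study? Could a curator who designs a special mechanism do better than an analyst who only has the noisy counts?

We answer both questions at the level of the exact exponent. We assume fixed privacy parameters, comparable group sizes, event probabilities in $[\eta,1-\eta]$, and $k,n/k\to\infty$. Every $\varepsilon$-DP interval then misses the benchmark by at least $(k/n)^{(\rho_\varepsilon+o(1))k}$ (Theorem 1). An analyst can attain this exponent from the Laplace release alone (Theorem 2), so no purely private redesign improves it. The same statements hold for concentrated DP and the Gaussian release, with the larger constant $\eta$. This reverses the ranking by width in the experiments of [1], which favors Laplace noise.

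**Related work.** Asiaee and Pal [3] give variance-adjusted intervals for noisy sufficient statistics in exponential families, together with a lower bound on the order of the squared error. Our criterion is finer, since it concerns whole distributions. It is a form of Le Cam's deficiency [4]. Mammen [5] showed that the opposite comparison, simulating $k$ *additional* observations, has error of order $k/n$. Ghosh, Roughgarden and Sundararajan [6] proved that geometric noise is universally optimal for one count, but for losses that are monotone in the error of that count.

Private sampling was introduced by Raskhodnikova et al. [7] and extended to many samples by Cheu and Nayak [8]; see [9] for Gaussian data. On binary data, the pure-DP sampler of [8] uses order $m^2/(\varepsilon\Delta)$ records to produce $m$ samples with joint error $\Delta$. That work allows all event probabilities and requires independent outputs, so its setting differs from ours.

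Closest to our construction is the work of Lou, Bresler and Pananjady [10]. They invert Laplace noise with a signed kernel and discard its negative part. This turns a Laplace observation into a Gaussian one, with error exponentially small in the target variance. We also start from a signed kernel, but we remove its negative part while preserving many moments. Sampling variability then makes the error decrease with $n$ as well. To our knowledge, neither the lower bound nor the exact exponents were known.

Several tools are borrowed. Unbiased inversion of additive noise appears in [10, 11, 12], and moment matching is surveyed in [13]. We use Gale's description of polynomials that are nonnegative on integers [14]; see also [15]. The localization estimate in Lemma 2 is a biased version of the uncertainty principle on the cube [16], whose threshold is the extreme zero of a Krawtchouk polynomial [17]. We prove the versions that we need.

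## 2 Preliminaries

As in [1], hats mark non-private quantities and tildes mark private ones. We write $d_{\mathrm{TV}}$ for the total variation distance between the laws of two random variables.

### 2.1 The Classical Intervals

Consider event counts $(a,a')$ in groups of sizes $(m_x,m_y)$, clipped to $[1,m_x-1]$ and $[1,m_y-1]$. The usual estimates and squared log-scale standard errors are
$$\theta_{RR}=\frac{a/m_x}{a'/m_y},\qquad \mathrm{se}_{RR}^2=\frac1a-\frac1{m_x}+\frac1{a'}-\frac1{m_y},$$
$$\theta_{OR}=\frac{a(m_y-a')}{(m_x-a)a'},\qquad \mathrm{se}_{OR}^2=\frac1a+\frac1{m_x-a}+\frac1{a'}+\frac1{m_y-a'}.$$
For a critical value $z>0$, the Wald interval is $[\theta e^{-z\,\mathrm{se}},\theta e^{z\,\mathrm{se}}]$. These are the log-scale intervals of [1] without noise. Our results hold for either statistic.

### 2.2 Differential privacy

A dataset consists of one binary outcome per participant. Group sizes are public, and neighboring datasets differ in one outcome.

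**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in E)+\delta$ for all neighbors $D,D'$ and all events $E$. It is $\varepsilon$-DP, or purely private, if $\delta=0$. It is $\zeta$-zero-concentrated DP ($\zeta$-zCDP) if, for all neighbors and all $\alpha>1$, the Rényi divergence of order $\alpha$ between the two output laws is at most $\zeta\alpha$.

Post-processing preserves these guarantees. Adding independent $\mathrm{Lap}(1/\varepsilon)$ noise to both counts is $\varepsilon$-DP. Adding independent $\mathcal N(0,\sigma^2)$ noise is $1/(2\sigma^2)$-zCDP [18]. We also use the fact that a $\zeta$-zCDP mechanism is $(\zeta+2\sqrt{\zeta\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$ [18, Prop. 1.3].

## 3 Theoretical results

### 3.1 Setting

Fix $\eta\in(0,1/2)$, $\Lambda\ge1$ and $z>0$. The group sizes satisfy $n=n_x\le n_y\le\Lambda n$. Outcomes are independent, with event probabilities $p_x,p_y\in[\eta,1-\eta]$ in the two groups. The counts are $X\sim\mathrm{Bin}(n_x,p_x)$ and $Y\sim\mathrm{Bin}(n_y,p_y)$.

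The benchmark study has sizes $m_x=n_x-k$ and $m_y=n_y-k$, and independent counts $X'\sim\mathrm{Bin}(m_x,p_x)$ and $Y'\sim\mathrm{Bin}(m_y,p_y)$. Let $\widehat{\mathcal C}_k$ be its Wald interval.

**Definition 2.** Let $\widetilde{\mathcal C}$ be a random closed interval computed from the full dataset. Its *gap* is
$$\mathrm{gap}_k(\widetilde{\mathcal C})=\sup_{p_x,p_y\in[\eta,1-\eta]}\ \sup_{t>0}\ \bigl|\mathbb P(t\in\widetilde{\mathcal C})-\mathbb P(t\in\widehat{\mathcal C}_k)\bigr|.$$

When $t$ is the true parameter, this compares coverage. For other $t$, it compares the power to reject the value $t$. Throughout,
$$\rho_\varepsilon=\frac{\eta(1-\eta)(e^{\varepsilon/2}-1)^2}{(1-\eta)e^{\varepsilon}+\eta}.$$
We have $\rho_\varepsilon<\eta$, and $\rho_\varepsilon\to\eta$ as $\varepsilon\to\infty$.

### 3.2 Confidence Intervals

**Theorem 1 (Lower bound).** *In the setting of Subsection 3.1, fix $\varepsilon,\zeta,\gamma>0$. There is a constant $K$ such that the following hold whenever $K\le k\le n/K$.*

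*(a) Every $\varepsilon$-DP interval satisfies $\mathrm{gap}_k(\widetilde{\mathcal C})\ge(k/n)^{(\rho_\varepsilon+\gamma)k}$.*

*(b) Every $\zeta$-zCDP interval satisfies $\mathrm{gap}_k(\widetilde{\mathcal C})\ge(k/n)^{(\eta+\gamma)k}$.*

The standard releases attain both exponents, even for the whole table.

**Theorem 2 (Removing the noise).** *In the setting of Subsection 3.1, fix $\varepsilon,\sigma,\gamma>0$. There is a constant $K$ such that the following hold whenever $K\le k\le n/K$.*

*(a) From the counts with $\mathrm{Lap}(1/\varepsilon)$ noise, a randomized post-processing produces integers $(J_x,J_y)$ such that*
$$\sup_{p_x,p_y\in[\eta,1-\eta]}d_{\mathrm{TV}}\bigl((J_x,J_y),(X',Y')\bigr)\le(k/n)^{(\rho_\varepsilon-\gamma)k}.$$

*(b) For counts with $\mathcal N(0,\sigma^2)$ noise, the same holds with $\eta$ in place of $\rho_\varepsilon$.*

**Corollary 1.** *In the setting of Subsection 3.1, fix the privacy parameter and let $\Delta$ be the infimum of $\mathrm{gap}_k$ over all private intervals. As $k\to\infty$ and $n/k\to\infty$,*
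$$\frac{\log(1/\Delta)}{k\log(n/k)}\longrightarrow\begin{cases}\rho_\varepsilon&\text{under }\varepsilon\text{-DP},\\ \eta&\text{under }\zeta\text{-zCDP}.\end{cases}$$
*The same limits hold if $\Delta$ is the infimum, over all private tables, of the worst-case total variation distance to $(X',Y')$.*

*Proof.* The Wald interval of a private table is private, and its gap is at most the table's worst-case distance to $(X',Y')$. So Theorem 1 bounds both infima from below. Theorem 2, with $\sigma^2=1/(2\zeta)$, bounds both from above. ∎

Theorem 2 also transfers finite-sample guarantees. For example, suppose that Cornfield's exact $(1-\alpha)$ interval for the OR [19] is computed from $(J_x,J_y)$. Under the hypotheses of part (a), its coverage is at least $1-\alpha-(k/n)^{(\rho_\varepsilon-\gamma)k}$. The law of its width, and the law of Fisher's exact $p$-value, are reproduced with the same error.

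Both theorems are proved in the Appendix. The proofs rest on three observations.

1. Deleting $k$ records subtracts a $\mathrm{Bin}(k,p)$ variable from a count. Imitating the deletion with error about $(k/n)^r$ amounts to imitating the first $2r$ moments of that variable.
2. Under $\varepsilon$-DP, the law of the amount subtracted can change by a factor of only about $e^\varepsilon$ between adjacent integers. The binomial law obeys this restriction on a central range and violates it in the tails.
3. A polynomial of degree $r$ can concentrate its binomial $L^2$ mass outside that range once $r/k$ exceeds an explicit threshold, and not before. The smallest threshold over $p\in[\eta,1-\eta]$ is $\rho_\varepsilon$.

Under zCDP, the only obstruction at this scale is that the binomial law stops abruptly at $0$ and $k$. The corresponding threshold is $\min(p,1-p)$.

### 3.3 Which noise is easier to remove?

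Read Corollary 1 with $n\to\infty$ first and then $k\to\infty$. Each further factor $1/n$ in accuracy then costs, on average, $1/\rho_\varepsilon$ records per group with Laplace noise and $1/\eta$ records with Gaussian noise. Table 1 evaluates these formulas at the privacy levels used in [1].

| $\eta$ | Laplace, $\varepsilon=0.5$ | Laplace, $\varepsilon=1$ | Laplace, $\varepsilon=2$ | Gaussian, any fixed $\sigma$ |
|---|---|---|---|---|
| $1/3$ | 80 | 23 | 8 | 3 |
| $0.1$ | 218 | 67 | 25 | 10 |
| $0.01$ | 2056 | 648 | 251 | 100 |

**Table 1.** Asymptotic number of records per group for each factor $1/n$ in accuracy, rounded.

For small $\varepsilon$ we have $1/\rho_\varepsilon\sim4/(\varepsilon^2\eta(1-\eta))$. This is twice the number of records whose sampling variance at $p=\eta$ equals the Laplace variance. The Gaussian variance, in contrast, does not enter the exponent at all. It does enter the constant $K$, so Table 1 does not contradict the advantage of Laplace noise observed in [1] at moderate sample sizes.

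## 4 Conclusion

For fixed privacy parameters, interior event probabilities and $k,n/k\to\infty$, we found the exact exponent with which a private interval can reproduce the classical interval of a study with $k$ fewer records per group. Laplace-noised counts attain the best exponent under pure DP, and Gaussian-noised counts attain it under zCDP.

The lower bound concerns reproducing coverage and power. It does not prevent a private interval from being shorter than the benchmark, and it does not cover general $(\varepsilon,\delta)$-DP mechanisms. We have not made $K$ explicit, and we claim no gain at any particular sample size. Noise that grows with $n$, and the exact rate when $k$ is proportional to $n$, are not treated here.

# Appendix

## A Notation

Put $m=n-k$ and $q=1-p$. Let $\beta_{n,p}$ be the $\mathrm{Bin}(n,p)$ mass function, extended by zero to $\mathbb Z$. The imaginary unit is $\iota$.

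Positive constants $c,C$ may change from line to line. They depend on the fixed parameters, but not on the sample sizes, $k$, or the mechanism. We always take $K$ sufficiently large. In particular, for any given $c,C,\gamma'>0$, we may assume
$$n^CC^k\le(n/k)^{\gamma'k},\qquad e^{-cn}\le(k/n)^{2k}.\tag{1}$$

For $\tau\in\mathbb R$, define
$$p_\tau=\frac{pe^\tau}{q+pe^\tau},\qquad \rho(p,\tau)=1-\Bigl(\sqrt{pp_\tau}+\sqrt{q(1-p_\tau)}\Bigr)^2=\frac{pq(e^{\tau/2}-1)^2}{q+pe^\tau}.$$
We also set $p_{-\infty}=0$ and $\rho(p,-\infty)=p$. For $0<T<\infty$,
$$\rho(p,-T)=\rho(q,T)=\frac{(e^{T/2}-1)^2}{e^T/p+1/q}<p.$$
The denominator is convex in $p$, and on $[\eta,1-\eta]$ it is largest at $\eta$. Hence
$$\rho(p,\pm T)\ge\rho(\eta,-T)=\rho_T\qquad\text{for }p\in[\eta,1-\eta].\tag{2}$$

When $p$ is understood, we write $\beta=\beta_{k,p}$ and $\|P\|^2=\sum_i\beta(i)P(i)^2$. For a random variable, $\|\cdot\|$ is the $L^2$ norm.

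Let $\omega_1,\omega_2,\dots$ be finitely many independent $\mathrm{Bernoulli}(p)$ variables with sum $S$, and let $\chi(\omega)=(\omega-p)/\sqrt{pq}$. Products of distinct $\chi(\omega_l)$ form an orthonormal basis, and those with $d$ factors span *level* $d$. The symmetric functions in levels at most $r$ are exactly the polynomials in $S$ of degree at most $r$.

## B Proof of Theorem 1

We may assume $\gamma<1/2$. Let $\rho_*=\rho_\varepsilon$ in part (a) and $\rho_*=\eta$ in part (b). In (a), take a finite $T>\varepsilon$ close to $\varepsilon$. In (b), take $T=\infty$. By continuity, there is then $\kappa>0$ with $\eta+2\kappa<1/2$ and
$$\rho(p,-T)\le\rho_*+\gamma/4\qquad\text{for }p\in[\eta,\eta+2\kappa].$$
Set $r=\lfloor(\rho_*+\gamma/2)k\rfloor$, so that $r<k$. Fix $\xi\in(0,1)$ with $(\rho_*+\gamma/2)/(1-\xi)<\rho_*+3\gamma/4$.

**Step 1: The interval identifies one value of the count.** A random closed interval $\mathcal C$ with lower endpoint $L$ satisfies
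$$\mathbb P(L=t)=\mathbb P(t\in\mathcal C)-\lim_{t'\uparrow t}\mathbb P(t'\in\mathcal C).$$
So the private and classical lower endpoints satisfy $|\mathbb P(\widetilde L=t)-\mathbb P(\widehat L=t)|\le2\,\mathrm{gap}_k$ for all $t>0$.

Suppose that two tables have the same Wald lower endpoint. The quotient of their estimates is a positive rational $w$. Moreover $(\log w)/z$ is algebraic, being a difference of standard errors. By the Gelfond–Schneider theorem [20], the ratio of the logarithms of two positive rationals other than $1$ is rational or transcendental. Hence all positive rationals $w$ with $(\log w)/z$ algebraic are rational powers of a single rational. Their factorizations involve only a finite set $\mathcal P_z$ of primes, which depends only on $z$.

By the prime number theorem, for large $m$ there is a prime $j\notin\mathcal P_z$ that does not divide $m$ and satisfies
$$p:=j/m\in[\eta+\kappa,\eta+2\kappa].$$
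Only boundedly many $a'\in[0,m_y]$ satisfy $j\mid a'$ or $j\mid(m_y-a')$. So some interval of integers $\mathcal W\subset[\eta m_y,(1-\eta)m_y]$, of length at least $cn$, contains none of them. Fix $p_y$ so that $m_yp_y$ is the midpoint of $\mathcal W$.

Let $1\le a<2j$ and $a'\in\mathcal W$. For either statistic, the exponent of the prime $j$ in $\theta(a,a')$ does not depend on $a'$. It is strictly larger for $a=j$ than for any other such $a$. Let $\mathcal S$ be the set of lower endpoints of the tables $(j,a')$ with $a'\in\mathcal W$. On the event $\{1\le X'<2j,\ Y'\in\mathcal W\}$, it follows that $\widehat L\in\mathcal S$ if and only if $X'=j$. By Hoeffding's inequality, this event fails with probability at most $Ce^{-cn}$ when $|p_x-p|\le\kappa$. All such $p_x$ lie in $[\eta,1-\eta]$.

Define $f(x)=\mathbb P(\widetilde L\in\mathcal S\mid X=x)$. By sufficiency, $f$ does not depend on $p_x$. We have shown that
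$$\bigl|\mathbb E_{p_x}f(X)-\beta_{m,p_x}(j)\bigr|\le d:=Cn\,\mathrm{gap}_k+Ce^{-cn}\qquad\text{for }|p_x-p|\le\kappa.\tag{3}$$
By (1), it suffices to prove $d\ge(k/n)^{(\rho_*+3\gamma/4)k}$. We may assume $d\le1$.

Given $X=x$, the first group's data are uniform among strings with $x$ ones. Changing a uniformly chosen zero gives a uniform string with $x+1$ ones. Therefore any $(\varepsilon',\delta')$-DP guarantee implies
$$f(x+1)\le e^{\varepsilon'}f(x)+\delta'\qquad(0\le x<n).\tag{4}$$

**Step 2: Accuracy forces binomial moments.** Define
$$W(i)=\frac{\beta_{n,p}(j+i)}{\beta_{m,p}(j)},\qquad \nu(i)=W(i)f(j+i),\qquad\Gamma(s)=\sum_i(\nu(i)-\beta(i))e^{si},$$
where $\nu(i)=0$ if $j+i\notin[0,n]$. For real $s$, tilting the binomial laws gives
$$\sum_i\nu(i)e^{si}=M(s)\,\mathbb E_{p_s}f(X),\qquad\sum_i\beta(i)e^{si}=M(s)\,\beta_{m,p_s}(j),$$
where $M(s)=e^{-sj}(q+pe^s)^n/\beta_{m,p}(j)$.

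Since $j$ is the mode of $\beta_{m,p}$, we have $\beta_{m,p}(j)\ge1/n$. Hoeffding's lemma and $np-j=kp$ then give $M(s)\le ne^{k|s|+ns^2/8}$.

Let $R=(2/\xi)\sqrt{k/n}$, which is at most $\kappa$ for large $K$. On the complex disc $|s|\le R$ we get $|\Gamma(s)|\le2M(\operatorname{Re}s)\le nC^k$. On its real diameter, (3) gives $|\Gamma(s)|\le nC^kd$.

On the upper half-disc, the harmonic function $\frac2\pi\arg\frac{R+s}{R-s}$ equals $0$ on the diameter and $1$ on the arc. For $|s|\le\xi R/2$ it is at most $\frac4\pi\arcsin(\xi/2)\le\xi$. The lower half-disc is symmetric. The maximum principle for $\log|\Gamma|$ therefore gives
$$|\Gamma(s)|\le nC^kd^{1-\xi}\qquad\text{for }|s|\le\sqrt{k/n}.$$
By Cauchy's estimate,
$$\Bigl|\sum_i(\nu(i)-\beta(i))\,i^\ell\Bigr|\le\ell!\,(n/k)^{\ell/2}\,nC^kd^{1-\xi}.$$

For a polynomial $Q(i)=\sum_\ell c_\ell(i/k)^\ell$, put $|Q|_1=\sum_\ell|c_\ell|$. This norm is submultiplicative. For $\ell\le2r+1$ we have $\ell!/k^\ell\le C^k$. Hence, if $\deg Q\le2r+1$ and $|Q|_1\le C^k$, then
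$$\Bigl|\sum_i(\nu(i)-\beta(i))Q(i)\Bigr|\le\mathcal E:=n^2C^k(n/k)^rd^{1-\xi}.\tag{5}$$
By (1) and the choice of $\xi$, it now suffices to prove $\mathcal E\ge e^{-k}$.

**Step 3: A polynomial that is sensitive to a shift.** Work with $k+1$ Bernoulli coordinates. Let $F$ be the square root of the likelihood ratio of $\mathrm{Bernoulli}(p_{-T})^{\otimes(k+1)}$ to $\mathrm{Bernoulli}(p)^{\otimes(k+1)}$. It is a product of unit vectors, each with squared $\chi$-coefficient $\rho(p,-T)$. Its squared norms at the different levels therefore form the $\mathrm{Bin}(k+1,\rho(p,-T))$ distribution.

Let $P_0(S)$ be the projection of $F$ onto levels at most $r$. Hoeffding's inequality gives $\|F-P_0(S)\|\le e^{-ck}$. Put $P(i)=P_0(i+1)$. Restricting to $\omega_1=1$ and to $\omega_1=0$ yields
$$p\|P\|^2=p_{-T}+O(e^{-ck}),\qquad q\|P(\cdot-1)\|^2=1-p_{-T}+O(e^{-ck}).\tag{6}$$

Since $\beta(i)\ge\eta^k$ on $\{0,\dots,k\}$, both $P$ and $P(\cdot-1)$ are bounded there by $C^k$. So are their forward differences at $0$ of orders up to $r$. For $\ell\le r$, the polynomial $\binom i\ell$ has $|\cdot|_1$-norm $\binom{k+\ell-1}{\ell}\le4^k$. Newton's interpolation formula gives $|P|_1,\,|P(\cdot-1)|_1\le C^k$. Thus (5) applies to all the polynomials used below.

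**Step 4: Pure privacy.** Combine (4) with the identity $(n-x)\beta_{n,p}(x)/q=(x+1)\beta_{n,p}(x+1)/p$. For every integer $i$, this gives
$$\Bigl(1+\frac{i+1}{mp}\Bigr)\nu(i+1)\le e^\varepsilon\Bigl(1+\frac{k-i}{mq}\Bigr)\nu(i).$$
Multiply by $P(i)^2$ and sum:
$$\sum_i\Bigl(1+\frac i{mp}\Bigr)P(i-1)^2\nu(i)\le e^\varepsilon\sum_i\Bigl(1+\frac{k-i}{mq}\Bigr)P(i)^2\nu(i).$$
Applying (5) on both sides, we obtain
$$\|P(\cdot-1)\|^2-\mathcal E\le e^\varepsilon\Bigl(1+\frac k{mq}\Bigr)\|P\|^2+e^\varepsilon\mathcal E.$$
By (6), $\|P\|^2$ is bounded away from zero and $\|P(\cdot-1)\|^2/\|P\|^2\to e^T>e^\varepsilon$. So $\mathcal E\ge c$ for large $K$. This proves (a).

**Step 5: Concentrated privacy.** Now $T=\infty$, so $F$ is supported on $\{S=0\}$. For every polynomial $Q$ of degree less than $r$,
$$(k+1)p\sum_i\beta(i)P(i)Q(i)=\mathbb E[P_0(S)\,S\,Q(S-1)]=\mathbb E[F\,S\,Q(S-1)]=0.$$
Thus $P$ is a nonzero multiple of the $r$th orthogonal polynomial of $\beta$, and all its zeros lie in $(0,k)$. For $|i|>2k$, it follows that
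$$|P(i-1)|\le(1+1/k)^r|P(i)|\le e|P(i)|.$$

For $|i|\le2k$, we have $|P(i-1)|\le C^k$ and $W(i)\le2W(i-1)$. Also $W\le1$, because $\beta_{n,p}=\beta_{k,p}*\beta_{m,p}$ and $j$ is the mode of $\beta_{m,p}$. By Subsection 2.2, (4) holds with $\delta'=e^{-k^{3/2}}$ and $\varepsilon'\le Ck^{3/4}$. In this range, therefore,
$$\nu(i)\le2e^{Ck^{3/4}}\nu(i-1)+e^{-k^{3/2}}.$$

Adding the two ranges gives
$$\sum_i\nu(i)P(i-1)^2\le e^{Ck^{3/4}}\sum_i\nu(i)P(i)^2+C^ke^{-k^{3/2}}.$$
By (5) and (6), the left side is at least $1-\mathcal E$, and the sum on the right is at most $Ce^{-ck}+\mathcal E$. This forces $\mathcal E\ge e^{-k}$ for large $K$, and proves (b). ∎

## C Proof of Theorem 2

We need three lemmas. Call a sequence $(a_\ell)_{\ell\in\mathbb Z}$ *rapidly decreasing* if $\sum_\ell|a_\ell|M^{|\ell|}<\infty$ for every $M>0$. Write the noise as $N=G+U$, where $G=\lfloor N\rfloor$ and $U\in[0,1)$.

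**Lemma 1 (A signed inverse of the noise).** *Let $N\sim\mathrm{Lap}(1/\varepsilon)$ and $0<T<\varepsilon$, or let $N\sim\mathcal N(0,\sigma^2)$ and $0<T<\infty$. There are measurable real functions $a_\ell(u)$ on $[0,1)$, with $\sup_u|a_\ell(u)|$ rapidly decreasing, such that*
$$\sum_\ell a_\ell(u)=1,\qquad\mathbb E\,a_{\ell-G}(U)=\mathbf 1\{\ell=0\},\qquad\inf_{u,\ |\tau|\le T}\ \sum_\ell a_\ell(u)e^{\tau\ell}>0.$$

*Proof.* Let
$$\varphi(x)=\frac{\sin\pi x}{\pi x}\exp\Bigl(-\frac{x^2}{4\operatorname{Var}N}\Bigr).$$
This entire function equals $\mathbf 1\{x=0\}$ on $\mathbb Z$. We first find a real function $\psi$ with Gaussian decay such that $\mathbb E\psi(x+N)=\varphi(x)$.

For Laplace noise, take $\psi=\varphi-\varphi''/\varepsilon^2$; the identity follows by Fourier transform. For Gaussian noise, take $\psi(x)=\mathbb E\varphi(x+\iota N')$, where $N'$ is an independent copy of $N$. The bound $|\varphi(x+\iota y)|\le e^{\pi|y|+(y^2-x^2)/(4\sigma^2)}$ gives integrability and decay. The identity follows from the mean value property, since $N+\iota N'$ is rotation invariant.

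Put $h_u(s)=\sum_\ell\psi(u-\ell)s^\ell$. It is holomorphic on $\mathbb C\setminus\{0\}$, and bounded on compact subsets uniformly in $u$. On the unit circle,
$$\mathbb E[s^Gh_U(s)]=\sum_\ell s^\ell\,\mathbb E\psi(N-\ell)=1.$$

Let $A(s)=\mathbb Es^G$. For Gaussian noise, set $A_0=1$. For Laplace noise, set $A_0(s)=(1-e^{-\varepsilon}s)(1-e^{-\varepsilon}/s)$; summing two geometric series shows that $A_0A$ is then a Laurent polynomial. In both cases, $A_0A$ extends holomorphically to $\mathbb C\setminus\{0\}$ and is positive on $[e^{-T},e^T]$.

Given $\xi>0$, the Weierstrass approximation theorem provides a real polynomial $R$ such that $|1-RA_0A|\le\xi$ on this segment and $(RA_0A)(1)=1$. Define
$$g_u=RA_0+(1-RA_0A)h_u,$$
and let $a_\ell(u)$ be its Laurent coefficients. Cauchy's estimates give rapid decrease.

Since $A(1)=1$, we have $g_u(1)=1$, which is the first identity. On the unit circle $\mathbb E[s^Gg_U(s)]=1$, and comparing coefficients gives the second. On the segment, $g_u\ge(1-\xi)/A-\xi|h_u|$, which is uniformly positive for small $\xi$. ∎

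For the next two lemmas, fix $p\in(0,1)$, $T>0$ and
$$0<\rho<\min\{\rho(p,T),\rho(p,-T)\}.$$
In particular, $\rho<\min(p,q)$. Fix also a nonnegative rapidly decreasing sequence $\bar a$ with $\bar a_0\ge1$. Put
$$r=\lfloor\rho k\rfloor,\qquad B=\{i\in\mathbb Z:\ p_{-T}\le i/k\le p_T\},\qquad\bar\beta(i)=\sum_\ell\bar a_\ell\,\beta(i+\ell).$$

**Lemma 2 (Low-degree polynomials).** *There is $c_0>0$ such that, for all large $k$ and all real polynomials $P$ of degree at most $r$, each of*
$$Q(i)=iP(i)P(i-1),\qquad Q(i)=(k-i)P(i)P(i+1)\tag{7}$$
*satisfies*
$$\sum_i\beta(i)Q(i)\ge c_0k\|P\|^2,\qquad\sum_{i\notin B}\bar\beta(i)|Q(i)|\le e^{-c_0k}\|P\|^2.$$

*Proof.* Normalize $\|P\|=1$, and work with $k$ Bernoulli coordinates.

*The first inequality.* Write $P(S)=F_0+\chi(\omega_1)F_1$, where $F_0$ and $F_1$ do not depend on $\omega_1$. Then $\|F_0\|^2+\|F_1\|^2=1$. Each basis function occurring in $P(S)$ involves at most $r$ coordinates, so symmetry gives $\|F_1\|^2\le r/k\le\rho$.

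With $S'=S-\omega_1$, we have $P(S'+1)=F_0+\sqrt{q/p}\,F_1$ and $P(S')=F_0-\sqrt{p/q}\,F_1$. Let $b=\max(\sqrt{q/p},\sqrt{p/q})$. By Cauchy–Schwarz,
$$\mathbb E[P(S')P(S'+1)]\ge(\|F_0\|-b\|F_1\|)(\|F_0\|+\|F_1\|/b)\ge(\sqrt{1-\rho}-b\sqrt\rho)\sqrt{1-\rho}.$$
This is a positive constant because $\rho<\min(p,q)$. The two sums $\sum_i\beta(i)Q(i)$ equal $kp$ and $kq$ times this expectation.

*Localization.* On one coordinate, let $\mathsf A$ be multiplication by $\omega$, and let $\mathsf B$ be the orthogonal projection onto $\chi$. A real unit vector $v$ with $\langle v,\mathsf Bv\rangle=t$ satisfies
$$\langle v,\mathsf Av\rangle\le\phi(t):=\bigl(\sqrt{p(1-t)}+\sqrt{qt}\bigr)^2.$$
The function $\phi$ is concave on $[0,1]$, has positive derivative on $(0,q)$, and satisfies $\phi(\rho(p,T))=p_T$. Hence $\phi(\rho)<p_T$ and $\lambda:=\phi'(\rho)>0$.

Bounding $\phi$ by its tangent at $\rho$ shows that the largest eigenvalue of $\mathsf A-\lambda\mathsf B$ is at most $\phi(\rho)-\lambda\rho$. So, as $s\downarrow0$,
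$$\|e^{s\mathsf A}e^{-s\lambda\mathsf B}\|_{\mathrm{op}}\le\exp\bigl(s(\phi(\rho)-\lambda\rho)+O(s^2)\bigr).$$
The $k$th tensor power of $e^{s\mathsf A}$ is multiplication by $e^{sS}$. That of $e^{s\lambda\mathsf B}$ multiplies level $d$ by $e^{s\lambda d}$. Therefore
$$\|e^{sS}P(S)\|\le\exp\bigl(k(s\phi(\rho)+O(s^2))\bigr).$$

Apply Markov's inequality with a small fixed $s$, and repeat the argument with zeros and ones exchanged. For a sufficiently small fixed $\xi>0$, we obtain
$$\sum_{i\notin B_0}\beta(i)P(i)^2\le e^{-ck}\|P\|^2,\qquad B_0=\{i:\ p_{-T}+\xi\le i/k\le p_T-\xi\}.\tag{8}$$

*The second inequality.* Estimate (8) also applies to every translate of $P$. On $B_0$ we have $\beta(i)\le C\beta(i\pm1)$, so
$$\|P(\cdot\pm1)\|^2\le2\sum_{i\in B_0}\beta(i)P(i\pm1)^2\le C\|P\|^2.$$
Iterating gives $\|P(\cdot+\ell)\|^2\le C^{|\ell|}$.

Now $|Q(i)|\le(k+|i|)\sum_{h=-1}^1P(i+h)^2$. Also $|i|\le k+|\ell|$ whenever $\beta(i+\ell)>0$. Hence
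$$\sum_{i\notin B}\beta(i+\ell)|Q(i)|\le kC^{|\ell|+1}.$$
If $|\ell|\le\xi k$, then $i\notin B$ implies $i+\ell\notin B_0$, and (8) improves this bound by a factor $e^{-ck}$. If $|\ell|>\xi k$, we may multiply the bound by $e^{|\ell|-\xi k}\ge1$. Summing against the rapidly decreasing $\bar a_\ell$ proves the claim for small $c_0$. ∎

**Lemma 3 (Removing negative mass).** *Let $\mu=\beta\mathbf 1_B-e^{c_0k}\bar\beta\mathbf 1_{\mathbb Z\setminus B}$. For large $k$, some nonnegative measure $\mu'$ on $\{0,\dots,k\}$ has the same moments of orders $0,\dots,2r+1$ as $\mu$.*

*Proof.* By Farkas' lemma, it suffices to show that $\sum_i\mu(i)Q(i)\ge0$ for every $Q$ of degree at most $2r+1$ that is nonnegative on $\{0,\dots,k\}$. Since $2r+1\le k$, these polynomials form a pointed polyhedral cone of dimension $2r+2$. It is enough to check its extreme rays.

A polynomial on an extreme ray vanishes at $2r+1$ points of $\{0,\dots,k\}$. These are all its zeros, and they are simple. An even number of them must lie between any two points of $\{0,\dots,k\}$ at which it is positive. So the zeros consist of $r$ adjacent pairs and one of the endpoints $0,k$. The polynomial therefore has one of the forms (7).

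Since $\bar\beta\ge\beta$, Lemma 2 gives
$$\sum_i\mu(i)Q(i)\ge\sum_i\beta(i)Q(i)-2e^{c_0k}\sum_{i\notin B}\bar\beta(i)|Q(i)|\ge(c_0k-2)\|P\|^2\ge0.\qquad∎$$

**Proof of Theorem 2.** We process the two counts independently, so their errors add. Since $n_y\ge n$ and $\gamma$ is arbitrary, it suffices to treat the first count.

Let $\rho_*=\rho_\varepsilon$ for Laplace noise and $\rho_*=\eta$ for Gaussian noise. We may assume $\gamma<\rho_*$. Put $\rho=\rho_*-\gamma/2$, and choose $T$, admissible in Lemma 1, with $\rho_T>\rho$. By (2), Lemmas 2 and 3 apply at every $p\in[\eta,1-\eta]$. We use them with
$$\bar a_\ell=\mathbf 1\{\ell=0\}+e^{|\ell|/\eta}\sup_u|a_\ell(u)|.$$

**Step 1: An exact signed procedure.** For $0\le x\le n$, let
$$H_x(i)=\binom ki\binom m{x-i}\Big/\binom nx.$$
This is the law of the number of events among $k$ records deleted at random from $n$ records with $x$ events. For other integers $x$, define $H_x$ by clipping $x$ to $[0,n]$. Put
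$$w_{v,u}(i)=\sum_\ell a_\ell(u)H_{v+\ell}(i+\ell).$$
This signed measure has total mass $1$, and its entries are uniformly bounded.

The analyst observes $\widetilde X=X+N$, and hence both $V=\lfloor\widetilde X\rfloor=X+G$ and $U=\widetilde X-V$. By Lemma 1, $\mathbb E[w_{V,U}(V-j)\mid X]=H_X(X-j)$. Therefore
$$\mathbb E\,w_{V,U}(V-j)=\beta_{m,p_x}(j)\qquad\text{for all }j.\tag{9}$$
If $w_{V,U}$ were nonnegative, subtracting a draw from it would turn $V$ into an exactly binomial count.

**Step 2: Making it nonnegative near a fixed $p$.** Fix $p\in[\eta,1-\eta]$, and let $c_0$ be its constant from Lemma 2. Suppose that $|v/n-p|\le\kappa$ and $1/\kappa\le k\le\kappa n$, where $\kappa\le\eta/4$. Until $\kappa$ is chosen below, constants do not depend on it.

In falling factorials, $H_x(i)=\binom ki x^{\underline i}(n-x)^{\underline{k-i}}/n^{\underline k}$. Comparing each factor with $np$, $nq$ or $n$ gives
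$$H_v(i)\ge e^{-C\kappa k}\beta(i),\qquad H_{v+\ell}(i)\le e^{C\kappa k+|\ell|/\eta}\beta(i).$$
In particular, $|w_{v,u}|\le e^{C\kappa k}\bar\beta$.

Now let $i\in B$, and write $i/k=p_\tau$ with $|\tau|\le T$. For $|\ell|\le\eta n/4$,
$$\frac{H_{v+\ell}(i+\ell)}{H_v(i)}=\frac{\binom k{i+\ell}}{\binom ki}\cdot\frac{\binom nv}{\binom n{v+\ell}}\le C^{|\ell|}.$$
The first factor is bounded by log-concavity of the binomial coefficients, and the second by its one-step ratios. For $|\ell|>\eta n/4$, the left side is at most $1/H_v(i)\le C^k$, which is again at most $C^{|\ell|}$ after enlarging $C$.

For each fixed $\ell$, the ratio differs from $e^{-\tau\ell}$ by a quantity that tends to zero with $\kappa$, uniformly in the other variables. By dominated convergence and the last property in Lemma 1, $w_{v,u}(i)\ge cH_v(i)$ on $B$ once $\kappa$ is small.

Choose such a $\kappa=\kappa(p)$, small enough that also $C\kappa<c_0/2$. For large $k$, the bounds on $B$ and off $B$ combine to give $w_{v,u}\ge e^{-c_0k/2}\mu$ on $\mathbb Z$. Define $D=e^{-c_0k/2}(\mu'-\mu)$, which does not depend on $v$ or $u$. Then
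$$w_{v,u}+D\ge0,\qquad\sum_iD(i)\,i^\ell=0\quad(0\le\ell\le2r+1),\qquad\sum_i|D(i)|e^{|i|}\le C^k.\tag{10}$$
The last bound holds because $\mu'$ has mass at most $1$ and $\bar a$ is rapidly decreasing. In particular, $w_{v,u}+D$ is a probability distribution.

**Step 3: The procedure.** Finitely many of the intervals $(p-\kappa(p)/2,\,p+\kappa(p)/2)$ cover $[\eta,1-\eta]$. Partition their union into finitely many intervals $I_h$, each contained in one of them. Let $D_h$ be the corresponding measure from Step 2. The analyst proceeds as follows.

1. Draw an independent $Z\sim\mathcal N(0,n)$, and find the $h$ with $(V+Z)/n\in I_h$.
2. If $h$ exists and $w_{V,U}+D_h\ge0$, draw $i$ from this distribution and output $J=V-i$.
3. Otherwise output $J=0$.

The third case requires $|V-np_x|\ge cn$ or $|Z|\ge cn$, so it has probability at most $Ce^{-cn}$. Put $\lambda_h(v)=\mathbb P((v+Z)/n\in I_h)$. By (9) and (10),
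$$\Bigl|\mathbb P(J=j)-\beta_{m,p_x}(j)-\sum_h\mathbb E[\lambda_h(V)D_h(V-j)]\Bigr|\le C^ke^{-cn}.\tag{11}$$

**Step 4: Sampling variability hides the correction.** Taylor's theorem and (10) give
$$\Bigl|\sum_iD_h(i)e^{\iota ti}\Bigr|\le t^{2r}\sum_i|D_h(i)|\frac{|i|^{2r}}{(2r)!}\le C^kt^{2r}.$$

The function $\lambda_h$ is the indicator of an interval of length at most $n$, convolved with the density of $Z$. Its Fourier transform on $\mathbb R$ is therefore bounded by $ne^{-ns^2/2}$. With $b=p_x(1-p_x)\le1/4$, we also have
$$|\mathbb Ee^{\iota tV}|\le|\mathbb Ee^{\iota tX}|\le e^{-2nb\sin^2(t/2)}.$$
Using $\sin^2\frac{s-t}2\ge\frac12\sin^2\frac t2-\frac{s^2}4$, we get for $|t|\le\pi$
$$\bigl|\mathbb E[\lambda_h(V)e^{-\iota tV}]\bigr|\le\frac n{2\pi}\int_{\mathbb R}e^{-ns^2/2-2nb\sin^2((s-t)/2)}\,ds\le C\sqrt n\,e^{-cnt^2}.$$
Fourier inversion for $D_h$ now yields
$$\bigl|\mathbb E[\lambda_h(V)D_h(V-j)]\bigr|\le\sqrt n\,C^k\sup_t\,t^{2r}e^{-cnt^2}\le\sqrt n\,C^k(k/n)^r.$$

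Insert this into (11) and sum over $0\le j\le m$. Uniformly in $p_x\in[\eta,1-\eta]$,
$$d_{\mathrm{TV}}(J,X')=\sum_{j=0}^m\bigl(\beta_{m,p_x}(j)-\mathbb P(J=j)\bigr)_+\le n^2C^k(k/n)^r.$$
Clipping $J$ to $[0,m]$ cannot increase this distance. Since $r\ge(\rho_*-\gamma/2)k-1$, estimate (1) bounds it by $(k/n)^{(\rho_*-\gamma)k}$. ∎
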